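# A Universality Property of Three-Dimensional Monge Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1990, Bein and Pathak showed that every two-dimensional Monge array is a distribution array plus row and column constants. Modulo such constants, these arrays therefore form an orthant. This paper shows that no comparably simple description exists in three dimensions. Every pointed rational polyhedral cone is linearly isomorphic to a face of the cone of $n\times n\times 3$ Monge arrays, taken modulo additive arrays. For a cone $\{w\ge0 : Aw=0\}$, the side $n$ is linear in the encoding length of $A$. The number 3 cannot be replaced by 2. We also show that, for $d\ge3$, generating the $d$-dimensional Monge arrays with $N$ entries from integer Monge arrays requires numbers with $\Theta(N)$ bits, provided one side is at least $12d$ and two others are at least 6. Finally, for two integer solutions of an $n\times n\times3$ transportation problem, written in binary, it is P-complete to decide whether one is at least as cheap as the other for every Monge cost array. It is NP-hard to decide whether unit exchanges turn one into the other.

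## 1 Introduction

In the $d$-dimensional transportation problem, we are given an $n_1\times\cdots\times n_d$ cost array $C$ and $d$ supply-demand vectors. A feasible solution is a nonnegative array $X$ having these vectors as its one-dimensional marginals. Its cost $c(X)$ is its inner product with $C$. Extending a theorem of Hoffman [7], Bein, Brucker, Park, and Pathak [2] proved that the northwest-corner greedy algorithm is optimal for all supplies and demands exactly when $C$ is a Monge array.

Their theorem has the same form in every dimension. Their description of the Monge arrays themselves does not. In two dimensions, every Monge array is obtained by adding row and column constants to a distribution array ([3], [2, Theorem 2.7]). For $d\ge3$, they prove that distribution arrays are Monge but obtain no converse. One might hope to restore a converse by admitting a few more kinds of building blocks. The blocks needed are the extreme rays of the cone of Monge arrays, taken modulo the *additive* arrays $u_1[x_1]+\cdots+u_d[x_d]$.

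These rays have been studied from several directions. Rudolf and Woeginger [14] listed them for nonnegative two-dimensional arrays. Promislow and Young [13] determined them for some special lattices. For $2\times\cdots\times2$ arrays, which are submodular set functions, Živný, Cohen, and Jeavons [16] refuted a conjectured description. Haiman and Yao [6] and Loho, Padrol, and Poullot [9] bounded the number of rays in this case as $d$ grows.

The rays also matter in statistics. Given two feasible solutions of one transportation problem, say that $Y$ *dominates* $X$ if $c(Y)\le c(X)$ for every Monge array $C$. This is the supermodular order. The theorem of [2] says that the greedy solution dominates all others. In two dimensions, any two solutions can be compared by their cumulative sums (Tchen [15]). Müller and Scarsini [11] showed that cumulative sums do not suffice in three dimensions, and Meyer and Strulovici [10] compare several related orders.

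In this paper, we determine how complicated the Monge cone becomes once $d\ge3$.

1. Every cone $\{w\ge0:Aw=0\}$ with $A$ an integer matrix is isomorphic to a face of the $n\times n\times3$ Monge cone. The side $n$ is linear in the encoding length of $A$, and the isomorphism preserves integer points (Theorem 4.1). With two planes in place of three, even the cone over a pentagon does not occur.

2. Hadamard's inequality shows that the extreme Monge arrays with $N$ entries can be written with integers of $O(N)$ bits. This bound is attained up to an absolute constant factor whenever one side is at least $12d$ and two others are at least 6 (Theorem 5.1). In two dimensions, the entries $0$ and $-1$ suffice.

3. For integer solutions of $n\times n\times3$ problems, written in binary, dominance is P-complete. Reachability by the exchanges used in [2], applied one unit at a time, is NP-hard (Theorem 6.1).

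The first result is modeled on the theorem of De Loera and Onn [4] that every rational polytope is a three-way transportation polytope with prescribed line sums and one side equal to 3. Their theorem concerns sets of solutions, whereas ours concerns cones of costs. Encoding linear equations by binary expansions and by flows that are required to agree goes back to Itai [8]. Our contribution is to show that the Monge inequalities alone can enforce such requirements.

Section 2 defines the Monge cone. Section 3 reviews the two-dimensional case and treats arrays with two planes. Sections 4, 5, and 6 prove the three results, and Section 7 contains some closing remarks.

## 2 The Cone of Monge Arrays

We number indices from 0, so a *cell* is a tuple $x$ with $0\le x_k<n_k$. We write $x\wedge y$ and $x\vee y$ for the coordinatewise minimum and maximum, $e_k$ for the $k$th unit vector, and $\partial_kc[x]=c[x]-c[x-e_k]$.

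**Definition 2.1** An array $C$ is *Monge* if $c[x\wedge y]+c[x\vee y]\le c[x]+c[y]$ for all cells $x,y$. For $k\ne l$ and $x_k,x_l\ge1$, the *slack* of the unit square with top corner $x$ is

$$\sigma_{kl}(x)=-\partial_k\partial_lc[x]=c[x-e_k]+c[x-e_l]-c[x]-c[x-e_k-e_l].$$

We regard each slack as a linear form in $C$. The next lemma is a standard version of the criterion of Aggarwal and Park [1].

**Lemma 2.2** The form $c[x]+c[y]-c[x\wedge y]-c[x\vee y]$ is a sum of slacks. Hence $C$ is Monge if and only if all its slacks are nonnegative.

**Proof** Take increasing lattice paths from $x\wedge y$ to $x$ and to $y$. They use disjoint sets of directions, so they span a rectangular grid of unit squares. The slacks of these squares telescope to the stated form. ■

Adding an additive array changes no slack. By doing so, we can make any array *normalized*, meaning that it vanishes on the $d$ axes through the cell $0$.

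**Definition 2.3** The *Monge cone* $\mathcal M(n_1,\dots,n_d)$ consists of the normalized Monge arrays with the given sides.

If all slacks of a normalized array vanish, then each $\partial_kc$ depends only on $x_k$ and is therefore zero. Thus the Monge cone is pointed. Its faces are obtained by requiring sets of slacks to vanish. Each face is generated by its extreme rays, which are also extreme rays of the whole cone.

Every extreme ray contains a unique integer array with relatively prime entries, its *primitive* array. We call the largest slack of this array the *height* of the ray.

**Lemma 2.4** If one side is increased, the old Monge cone is isomorphic to a face of the new one. The isomorphism preserves integer arrays and the values of the old slacks.

**Proof** Suppose $n_1$ is increased by 1. Require $\sigma_{1l}(x)=0$ for all $l$ whenever $x_1$ takes its new value. For this value, $\partial_1c$ is constant, and normalization makes it zero. The face thus consists of the old Monge arrays with their last hyperplane repeated. ■

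Since sides equal to 1 are allowed, the lemma also lets us increase $d$.

**Lemma 2.5** Every extreme ray has height at most $2^N$, where $N=n_1\cdots n_d$.

**Proof** Let $D\le N$ be the number of cells off the axes. The ray is determined by $D-1$ independent vanishing slacks. The cofactors of this system form an integer multiple of the primitive array. Any slack of the cofactor array is a $D\times D$ determinant whose rows have Euclidean length at most 2. Hadamard's inequality bounds it by $2^D$. ■

By Lemma 2.2, each entry of a normalized array is the negative of a sum of at most $N$ slacks: add the coordinates of its cell one at a time. So the entries of a primitive array also have $O(N)$ bits.

## 3 The Classical Result and Arrays with Two Planes

We first restate the two-dimensional theorem.

**Theorem 3.1 (Bein and Pathak [3])** The cone $\mathcal M(m,n)$ is an orthant whose coordinates are the slacks.

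**Proof** A normalized array satisfies $c[i,j]=-\sum_{a\le i,\,b\le j}\sigma_{12}(a,b)$. Conversely, this formula produces an array with any prescribed slacks. ■

In particular, $Y$ dominates $X$ exactly when it puts at least as much mass in every quadrant $\{i\ge a,\ j\ge b\}$.

For a three-dimensional array $C=\{c[i,j,t]\}$, we abbreviate the three kinds of slacks as

$$p_t[a,b]=\sigma_{12}(a,b,t),\qquad \rho_t[a,j]=\sigma_{13}(a,j,t),\qquad \kappa_t[i,b]=\sigma_{23}(i,b,t).$$

They are no longer independent. Writing $-\partial_1\partial_2\partial_3c$ in three ways gives

$$\rho_t[a,b]-\rho_t[a,b-1]\;=\;\kappa_t[a,b]-\kappa_t[a-1,b]\;=\;p_t[a,b]-p_{t-1}[a,b]. \tag{1}$$

The slacks $p_t[a,b]$, $\rho_t[a,0]$, and $\kappa_t[0,b]$ can still be prescribed freely. They determine the normalized array

$$c[i,j,t]=-\sum_{a\le i,\ b\le j}p_t[a,b]-\sum_{u=1}^t\Bigl(\sum_{a\le i}\rho_u[a,0]+\sum_{b\le j}\kappa_u[0,b]\Bigr). \tag{2}$$

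The following elementary observation shows that the three planes used in Section 4 are necessary.

**Lemma 3.2** Every extreme ray of $\mathcal M(m,n,2)$ has height 1. No face of this cone is a cone over a pentagon.

**Proof** Let $C$ span an extreme ray. It suffices to find a nonadditive integer array $E$ whose slacks are 0 or 1 and vanish wherever those of $C$ do. After normalization, $E$ must lie on the same ray.

Draw $i$ increasing to the right and $j$ increasing upward. Label the horizontal grid edges by $\rho_1$ and the vertical edges by $\kappa_1$. By (1), in every square, both "top minus bottom" and "right minus left" equal $p_1-p_0$.

If all labels vanish, choose $(a,b)$ with $p_0[a,b]=p_1[a,b]>0$. Let both planes of $E$ be $-1$ on the quadrant $\{i\ge a,\ j\ge b\}$ and 0 elsewhere.

Otherwise, start at a positive edge and draw a curve through the squares, moving down and to the right. The curve goes straight whenever the opposite edge is positive. If that edge is zero, there are two cases.

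- The curve entered from the top. Then $p_1>p_0\ge 0$ and the right edge is positive, so the curve leaves there.
- The curve entered from the left. Then $p_0>p_1\ge0$ and the bottom edge is positive, so the curve leaves there.

Extend the curve backward by the symmetric rule, which produces the same two kinds of turns. The completed curve crosses only positive edges and bounds an upward closed set $U$.

Let plane 0 of $E$ have slack 1 at the left-to-bottom turns and 0 elsewhere. Obtain plane 1 by subtracting the indicator of $U$. This plane has slack 1 at the top-to-right turns and 0 elsewhere. The remaining slacks are 1 on crossed edges and 0 on all others. Thus $E$ is as required.

Now suppose a face is a cone over a pentagon. Each of its five facets is cut out by a slack. Evaluating these five slacks on the five primitive arrays gives the circulant matrix with first row $(0,0,1,1,1)$. This matrix has rank 5, which is impossible for a three-dimensional cone. ■

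## 4 Our Result for Arrays with Three Planes

For an $r\times s$ integer matrix $A$, put

$$K(A)=\{w\in\mathbb R^s: w\ge0,\ Aw=0\},\qquad L=r+s+\sum_{i,j}\lceil\log_2(|a_{ij}|+1)\rceil .$$

**Theorem 4.1** For some $n<5L$, there are slacks $w_1,\dots,w_s$ and a set $Z$ of slacks of $(n+1)\times(n+1)\times3$ arrays with the following properties. Let $F$ be the face of the Monge cone on which $Z$ vanishes.

(a) The map $C\mapsto w(C)$ is a linear bijection from $F$ onto $K(A)$, under which integer arrays correspond exactly to integer vectors.

(b) On $F$, every slack is a nonnegative integer combination of $w_1,\dots,w_s$.

(c) As a linear form on all arrays, each component of $Aw$ is an integer combination of members of $Z$.

The slacks $w_j$ and the set $Z$ can be computed in logarithmic space, and the coefficients in (c) in polynomial time.

The middle plane will store the variables along its antidiagonal. One outer plane will perform additions, and the other will force the copies of each variable to agree.

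**Proof** We first remove the coefficients. Put $w_j^{(0)}=w_j$. Introduce the equations $w_j^{(h+1)}=w_j^{(h)}+w_j^{(h)}$ for as many $h$ as the binary expansions in column $j$ require. Each row of $Aw=0$ now becomes an equation between two sums of variables, either of which may be empty. Add the equations $w_j=w_j$, so that every variable occurs. The nonnegative solutions of this system correspond bijectively to $K(A)$, with $w_j^{(h)}=2^hw_j$.

Next we construct two directed graphs on a common set of nodes. For each equation in turn, list one node for each occurrence of a variable on its left side, then a *hub* node, and then one node for each occurrence on its right side. Number the nodes $1,\dots,n$ in this order. Each doubling equation uses four nodes and each equation $w_j=w_j$ uses three. The remaining equations use $r$ hubs and at most one node for each binary digit of $A$. Hence $n<5L$.

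The graph $S$ has an arc from each left occurrence to its hub, and from each hub to each of its right occurrences. The graph $T$ has an arc from each occurrence of a variable to the next occurrence of that variable, if there is one. Every arc $(a,b)$ of either graph has $a<b$.

Write $\bar a=n+1-a$, and give names to the following slacks:

$$y_a=p_1[a,\bar a]\quad(1\le a\le n),\qquad f_{ab}=p_0[b,\bar a]\quad((a,b)\in S),\qquad g_{ab}=p_2[a,\bar b]\quad((a,b)\in T).$$

We think of $y_a$ as the value of node $a$, and of $f$ and $g$ as flows. Let $w_j$ be the slack $y_a$ at the first occurrence $a$ of the variable $w_j$.

Let $Z_0$ consist of all unnamed slacks $p_t[a,b]$, together with all slacks

$$\rho_1[a,0],\qquad\kappa_1[0,b],\qquad\rho_2[a,n],\qquad\kappa_2[n,b].$$

Suppose $Z_0$ vanishes. Summing (1) along each row and column, beginning at its vanishing end, gives

$$\begin{aligned}
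\rho_1[b,j]&=y_b\,\mathbf 1(j\ge\bar b)-\sum_{a:\,(a,b)\in S,\ \bar a\le j}f_{ab},\\
\kappa_1[i,\bar a]&=y_a\,\mathbf 1(i\ge a)-\sum_{b:\,(a,b)\in S,\ b\le i}f_{ab},\\
\rho_2[a,j]&=y_a\,\mathbf 1(j<\bar a)-\sum_{b:\,(a,b)\in T,\ \bar b>j}g_{ab},\\
\kappa_2[i,\bar b]&=y_b\,\mathbf 1(i<b)-\sum_{a:\,(a,b)\in T,\ a>i}g_{ab}.
\end{aligned}\tag{3}$$

Because arcs satisfy $a<b$ and $\bar a>\bar b$, the indicator in each line is 1 whenever the sum in that line is nonempty.

At the other end of each row or column, the sum is complete. Thus $\rho_1[b,n]$ is $y_b$ minus the $S$-flow into $b$, and $\kappa_1[n,\bar a]$ is $y_a$ minus the $S$-flow out of $a$. Likewise, $\rho_2[a,0]$ is $y_a$ minus the $T$-flow out of $a$, and $\kappa_2[0,\bar b]$ is $y_b$ minus the $T$-flow into $b$.

Obtain $Z$ by adding to $Z_0$ the slacks

- $\rho_1[b,n]$ for each hub or right occurrence $b$;
- $\kappa_1[n,\bar a]$ for each hub or left occurrence $a$;
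- $\rho_2[a,0]$ and $\kappa_2[0,\bar b]$ for each $(a,b)\in T$.

Suppose $Z$ vanishes. The last group gives $y_a=g_{ab}=y_b$ along every arc of $T$, so all occurrences of a variable have the same value. The first two groups say that each arc of $S$ carries the value of its occurrence node, and that the value of each hub equals both its inflow and its outflow. Hence every equation of the system holds. It follows that $w(F)\subseteq K(A)$. Moreover, $w(C)$ determines $y$, $f$, and $g$, so it determines $C$ by (3) and (2).

This derivation only adds integer multiples of equations and never divides. For an arbitrary array, each step therefore remains valid modulo integer combinations of members of $Z$. Recording the multipliers proves (c).

Conversely, let $w\in K(A)$. Give each occurrence the value of its variable, each arc the value of its occurrence node or nodes, and each hub the common value of the two sides of its equation. Set the unnamed slacks $p_t[a,b]$ to zero, as well as $\rho_1[a,0]$ and $\kappa_1[0,b]$. Define $\rho_2[a,0]$ and $\kappa_2[0,b]$ by (3), and construct $C$ from (2). By (1), all of (3) holds, and $Z$ vanishes.

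It remains to check the signs of the other slacks. An occurrence node has at most one incoming and one outgoing arc in each graph. Its slacks in (3) therefore equal its value or zero. Each slack of a hub in (3) is the sum of a subset of its incoming flows or of its outgoing flows. Every slack is thus a nonnegative integer combination of the $w_j$. This proves (b) and shows that $C\in F$. By (2), $C$ is an integer array when $w$ is an integer vector, and the converse is immediate. This proves (a).

Finally, listing the nodes and arcs requires only scanning and counting the digits of $A$, which takes logarithmic space. ■

**Corollary 4.2** Every pointed rational polyhedral cone is linearly isomorphic to a face of $\mathcal M(n_1,\dots,n_d)$ whenever $d\ge3$, $n_3\ge3$, and $n_1,n_2$ are sufficiently large.

**Proof** Write the cone as $\{u:Bu\ge0\}$ with $B$ rational and injective. The map $u\mapsto Bu$ takes it onto $K(A)$, where $A$ is an integer matrix whose kernel is the image of $B$. Apply Theorem 4.1 and Lemma 2.4. ■

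## 5 The Size of Extreme $d$-Dimensional Monge Arrays

Applied to the equation $w_2=2^hw_1$, Theorem 4.1 gives rays whose height is exponential in the side length. We now obtain heights exponential in the number of entries, matching Lemma 2.5.

**Theorem 5.1** Let $d\ge3$, $n_1,n_2\ge6$, $n_d\ge12d$, and $N=n_1\cdots n_d$. Some extreme ray of $\mathcal M(n_1,\dots,n_d)$ has two positive slacks whose ratio is at least $2^{N/726}$. Hence the largest height lies between $2^{N/726}$ and $2^N$.

We treat the last index as time and divide the other indices into small blocks. Each block repeatedly doubles or halves a number. Links between the blocks make all of these factors multiply.

**Proof** Put

$$m=\Bigl\lfloor\frac{n_d-1-6(d-1)}3\Bigr\rfloor,\qquad B=\lfloor n_1/6\rfloor\,\lfloor n_2/6\rfloor\prod_{k=3}^{d-1}n_k .$$

We have $m\ge n_d/6$, and $\lfloor n/6\rfloor\ge n/11$ for $n\ge6$. Hence $mB\ge N/726$. We will obtain the ratio $2^{mB}$. By Lemma 2.4, we may assume that $6$ divides $n_1$ and $n_2$, and that $n_d-1=6(d-1)+3m$.

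Write a cell as $(x,t)$, where $x$ has $d-1$ coordinates. For any array, put $g_t[x]=c[x,t-1]-c[x,t]$. Then

$$\sigma_{kd}(x,t)=\partial_kg_t[x],\qquad \sigma_{12}(x,t)-\sigma_{12}(x,t-1)=\partial_1\partial_2g_t[x]. \tag{4}$$

*Blocks and registers.* A *block* consists of the points $x$ with a given value of

$$z(x)=(\lfloor x_1/6\rfloor,\lfloor x_2/6\rfloor,x_3,\dots,x_{d-1}).$$

There are $B$ blocks, each a $6\times6$ grid with local coordinates $0\le i,j\le5$. The three *registers* of a block are its unit squares with top corners $(1,5)$, $(3,3)$, and $(5,1)$. The *content* of a register at time $t$ is its slack $\sigma_{12}$ at that time.

*Moves.* A move consists of a region and an upward closed subset $U$ of that region. Its *effect* is the list of values of $\partial_1\partial_2\mathbf 1_U$ on the registers of the region. We use two kinds.

First, for each $\varepsilon\in\{-1,0,1\}^3$, there is a move on a single block with effect $\varepsilon$. The registers are disjoint, and the four points of each have coordinate sums $4,5,5,6$. Let $U$ consist of all points with $i+j\ge6$ and, for each $h$, exactly $1-\varepsilon_h$ of the two points of register $h$ with $i+j=5$. This set is upward closed and has the required effect. We denote the move by the signs of $\varepsilon$. An idle block uses $\varepsilon=0$.

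Second, a *transfer* acts on a *lower* block $z$ and an *upper* block $z+e_k$. Its set $U$ is $\{i\ge3\text{ and }j\ge3\}$ in the lower block and $\{i\ge3\text{ or }j\ge3\}$ in the upper block. For $k=1,2$, these sets agree along the common boundary. For $k\ge3$, the first is contained in the second. So $U$ is upward closed in the union of the blocks. Its effect is $(0,1,0)$ on the lower block and $(0,-1,0)$ on the upper block.

Every region is a product of intervals. Both $U$ and its complement in the region are therefore connected by grid edges.

*Routines.* Performing a move with *weight* $y$ adds $y$ times its effect to the contents. The following routines use three moves each, all of weight $y$. For pairs of blocks, we write the upper block first.

Opening:

$$(0,0,0\mid0,0,0)\xrightarrow{\text{upper }++0}(y,y,0\mid0,0,0)\xrightarrow{\text{transfer}}(y,0,0\mid0,y,0)\xrightarrow{\text{lower }+-0}(y,0,0\mid y,0,0).$$

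Doubling:

$$(y,0,0)\xrightarrow{-++}(0,y,y)\xrightarrow{+-0}(y,0,y)\xrightarrow{+0-}(2y,0,0).$$

Closing:

$$(y,0,0\mid y,0,0)\xrightarrow{\text{upper }-+0}(0,y,0\mid y,0,0)\xrightarrow{\text{transfer}}(0,0,0\mid y,y,0)\xrightarrow{\text{lower }--0}(0,0,0\mid0,0,0).$$

*Halving* is doubling read backward, with the effects negated.

These routines are rigid. Suppose the three moves are given arbitrary real weights, and we know only that the displayed zeros occur. In each routine, those zeros force the three weights to be equal. The contents then have the displayed form for some $y$.

*The schedule.* The grid of blocks has a Hamiltonian path $z_1,\dots,z_B$. Start with empty registers and proceed in three phases.

1. Each pair $\{z_i,z_{i+1}\}$ with $i$ even performs an opening with $y=2^{mi}$. We allot three steps to each of the $d-1$ directions, and pairs adjacent in that direction act during those steps. The block $z_1$ performs $+00$ once, with weight 1. If $B$ is even, $z_B$ does the same with weight $2^{mB}$.
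2. During the next $3m$ steps, each block $z_i$ doubles $m$ times if $i$ is odd, and halves $m$ times if $i$ is even.
3. Each pair $\{z_i,z_{i+1}\}$ with $i$ odd performs a closing. Both its blocks hold $2^{mi}$ at this point. Again we allot three steps to each direction.

Blocks are idle, with weight 0, at all other times. The schedule has $n_d-1$ steps, and all contents remain nonnegative.

*A Monge array following the schedule.* At step $t$, the regions partition the grid, and all transfers have a common direction $k$. If there are no transfers, choose any $k$. Define

$$u_t(z)=z^{(k)}+2\sum_{l\ne k}z^{(l)}-\mathbf 1(z\text{ is the upper block of a transfer at step }t),$$

where $z^{(l)}$ is the $l$th coordinate of $z$. This function is constant on each region. It increases by at least 1 along every increasing edge between different regions.

Let $K$ be the largest weight in the schedule. On a region whose move has set $U$ and weight $y$, put

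$$g_t[x]=K\,u_t(z(x))+y\,\mathbf 1_U(x).$$

Then $g_t$ is nondecreasing in every coordinate.

Next, choose a $(d-1)$-dimensional array $V$ with slack 0 on the registers and slack 1 on all other squares. To obtain it, prescribe the slacks $\sigma_{12}$ by Theorem 3.1, and add $-x_kx_l$ for every other pair $k<l<d$. Define

$$c[x,t]=K'v[x]-\sum_{h=1}^tg_h[x].$$

By (4), the slacks $\sigma_{kd}$ are nonnegative, and the register slacks are exactly the scheduled contents. Every remaining slack is $K'$ plus a number independent of $K'$. Thus $C$ is Monge for large $K'$. Normalize it, and let $F$ be the face on which all its zero slacks are required to vanish.

*The ratio is forced on $F$.* Take any $C'\in F$, with differences $g'_t$. Consider a move at step $t$. The slacks $\sigma_{kd}$ of $C$ vanish on the edges inside $U$ and on the edges inside its complement in the region. Those of $C'$ do too. By connectedness, $g'_t$ is constant on each of the two sets. By (4), the contents in $C'$ therefore change by some multiple of the effect of the move.

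Every content that is zero in $C$ is also zero in $C'$, so rigidity applies. Let $\alpha_i$ and $\omega_i$ be the contents of the first register of $z_i$ at the beginning and end of phase 2. Throughout $F$ we have

$$\omega_i=2^m\alpha_i\quad(i\text{ odd}),\qquad \alpha_i=2^m\omega_i\quad(i\text{ even}).$$

For $i<B$, the closings give $\omega_{i+1}=\omega_i$ when $i$ is odd, and the openings give $\alpha_{i+1}=\alpha_i$ when $i$ is even. Hence $\omega_B$ (for odd $B$) or $\alpha_B$ (for even $B$) equals $2^{mB}\alpha_1$ throughout $F$.

Since $\alpha_1(C)=1$, some extreme ray of $F$ has $\alpha_1>0$. This ray has the required ratio. Its primitive array has $\alpha_1\ge1$, so its height is at least $2^{mB}$. ■

**Corollary 5.2** Under the hypotheses of Theorem 5.1, let $\mathcal G$ be a set of integer Monge arrays such that every Monge array is an additive array plus a nonnegative combination of members of $\mathcal G$. Then some member of $\mathcal G$ has an entry of absolute value at least $2^{N/726-2}$.

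**Proof** After normalization, $\mathcal G$ must contain a nonzero array on every extreme ray. Some member thus has a slack of at least $2^{N/726}$, and a slack involves four entries. ■

## 6 Comparing Solutions of the Transportation Problem

A *unit exchange* in an integer solution takes one unit from each of two incomparable cells $x,y$ and adds one unit to each of $x\wedge y$ and $x\vee y$. It is allowed when no entry becomes negative. The proof of [2, Theorem 4.1] shows that such exchanges lead from any integer solution to the greedy one. For an arbitrary target, both reachability and dominance are much harder to decide.

**Theorem 6.1** Let $X$ and $Y$ be integer feasible solutions of the same $n\times n\times3$ transportation problem, with entries written in binary.

(a) Deciding whether $Y$ dominates $X$ is P-complete under logarithmic-space reductions.

(b) Deciding whether a sequence of unit exchanges turns $X$ into $Y$ is NP-hard.

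Both statements hold even if all entries of $X$ are equal.

**Proof** Both reductions produce an integer combination $\lambda$ of slacks. Write $\lambda(C)=\sum_x\delta[x]c[x]$. Since slacks vanish on additive arrays, all one-dimensional marginals of $\delta$ are zero. Given an integer $P>\max|\delta[x]|$, let $X$ be constantly $P$ and let $Y=X-\delta$. These arrays are positive, have the same marginals, and satisfy

$$c(X)-c(Y)=\lambda(C).$$

When applying Theorem 4.1, we write $\Phi$ for the sum of the slacks in $Z$.

For (a), dominance can be decided by linear programming and so lies in P. Feasibility of $\{u\ge0:Bu=b\}$ is P-hard [5]. With $A=(-b\mid B)$, this system is feasible exactly when $K(A)$ contains a vector with $w_1>0$.

Apply Theorem 4.1, let $N$ be the number of cells, and take $\lambda=2^N\Phi-w_1$. Each cell lies in at most twelve unit squares, so we can use $P=2^{N+4}$. The reduction takes logarithmic space.

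If the system is feasible, $\lambda$ is negative somewhere on $F$, and $Y$ does not dominate $X$. Suppose it is infeasible, and consider the primitive array of any extreme ray. If $\Phi=0$ there, then $w_1=0$. Otherwise $\Phi\ge1$, while $w_1\le2^N$ by Lemma 2.5. Thus $\lambda\ge0$ on every extreme ray, and $Y$ dominates $X$. Since P is closed under complementation, (a) follows.

For (b), we use the NP-complete integer knapsack problem [12, Chapter 15]: given positive integers $a_1,\dots,a_s,b$, decide whether $b=\sum_j\mu_ja_j$ for nonnegative integers $\mu_j$. Apply Theorem 4.1 to the variables $w_1,\dots,w_s,w',w''$ and the equations $E_j=0$, where

$$E_j=w_j-a_j(w'-w'').$$

By part (c) of that theorem, we can compute integers $m_{j\sigma}$ such that $E_j=\sum_{\sigma\in Z}m_{j\sigma}\sigma$. Let $M$ be their largest absolute value, and put

$$\lambda=b(w'-w'')+bM\Phi .$$

Choose $P$ larger than both $\max|\delta[x]|$ and $b+2bM|Z|$.

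Suppose $b=\sum_j\mu_ja_j$. Then $\sum_j\mu_j\le b$, and

$$\lambda=\sum_j\mu_jw_j+\sum_{\sigma\in Z}\Bigl(bM-\sum_j\mu_jm_{j\sigma}\Bigr)\sigma .$$

This writes $\lambda$ as a sum of fewer than $P$ slacks, counted with repetition. Starting from $X$, perform the unit exchange on the square of each of these slacks. No entry becomes negative, because each exchange removes at most one unit from a cell. The result has cost $c(X)-\lambda(C)$ for every $C$, so it is $Y$.

Conversely, suppose unit exchanges turn $X$ into $Y$. By Lemma 2.2, $\lambda$ is a sum of slacks. Evaluate it at the array of $F$ with $w_j=a_j$, $w''=b+1$, and $w'=b+2$. There $\lambda=b$. By Theorem 4.1(b), $b$ is a nonnegative integer combination of $a_1,\dots,a_s,b+1,b+2$. The last two numbers are too large to occur, so the knapsack instance has a solution. ■

The two-dimensional dominance test consists of prefix sums and so lies in NC. By part (a), no test in NC exists for $n\times n\times3$ problems unless NC = P.

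## 7 Concluding Remarks

Two questions remain.

1. Theorem 5.1 does not cover every shape of array. For $n\times n\times6$ arrays, it shows after permuting the indices that the largest height is $2^{\Theta(n^2)}$. For $n\times n\times3$ arrays, our results place it only between $2^{\Omega(n)}$ and $2^{3n^2}$. The theorem also says nothing about $2\times\cdots\times2$ arrays.

2. Both reductions in Section 6 use exponentially large supplies and demands. We have not determined the complexity of dominance or of reachability for the three-dimensional assignment problem, where all supplies and demands equal 1.

## References

[1] A. Aggarwal and J. K. Park. Sequential searching in multidimensional monotone arrays. Research Report RC 15128, IBM T. J. Watson Research Center, 1989.

[2] W. W. Bein, P. Brucker, J. K. Park, and P. K. Pathak. A Monge property for the $d$-dimensional transportation problem. *Discrete Applied Mathematics*, 58:97–109, 1995.

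[3] W. W. Bein and P. K. Pathak. A characterization of the Monge property. Technical Report CS90-10, University of New Mexico, 1990.

[4] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17:806–821, 2006.

[5] D. Dobkin, R. J. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8:96–97, 1979.

[6] M. Haiman and Y. Yao. Irreducibility of generalized permutohedra, supermodular functions, and balanced multisets. arXiv:2303.05751, 2023.

[7] A. J. Hoffman. On simple linear programming problems. In V. Klee, editor, *Convexity*, volume 7 of *Proceedings of Symposia in Pure Mathematics*, pages 317–327. American Mathematical Society, 1963.

[8] A. Itai. Two-commodity flow. *Journal of the ACM*, 25:596–611, 1978.

[9] G. Loho, A. Padrol, and G. Poullot. Many rays of the submodular cone. arXiv:2510.03177, 2025.

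[10] M. Meyer and B. Strulovici. Increasing interdependence of multivariate distributions. *Journal of Economic Theory*, 147:1460–1489, 2012.

[11] A. Müller and M. Scarsini. Some remarks on the supermodular order. *Journal of Multivariate Analysis*, 73:107–119, 2000.

[12] C. H. Papadimitriou and K. Steiglitz. *Combinatorial Optimization: Algorithms and Complexity*. Prentice-Hall, 1982.

[13] S. D. Promislow and V. R. Young. Supermodular functions on finite lattices. *Order*, 22:389–413, 2005.

[14] R. Rudolf and G. J. Woeginger. The cone of Monge matrices: Extremal rays and applications. *Mathematical Methods of Operations Research*, 42:161–168, 1995.

[15] A. H. Tchen. Inequalities for distributions with given marginals. *Annals of Probability*, 8:814–827, 1980.

[16] S. Živný, D. A. Cohen, and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 157:3347–3358, 2009.
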